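\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\renewcommand{\P}{\mathrm P}
\newcommand{\A}{\mathcal A}
\newcommand{\Cn}{\mathcal C_n}
\newcommand{\eps}{\varepsilon}

\title{\bf A non-parametric detector of multivariate outliers nearly as accurate as the best convex region, for Weibull-type or regularly varying tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arbitrary outliers are added to $n$ independent observations from an unknown distribution on $\R^d$, $d\ge2$. Let $L^*$ be the smallest number of points misclassified by a convex acceptance region chosen with knowledge of the labels. For each $\eps>0$ we construct a detector which does not see the labels and makes at most $(1+\eps)L^*+W_n$ errors. The outliers may form any fixed proportion of the data, provided that $L^*\le n^\beta$ for a given $\beta<1$. The remainder $W_n$ has mean $O(1)$ for regularly varying distributions whose spectral measure charges every open hemisphere. It has mean $O((\log n)^{(d-1)/2})$ for smooth Weibull-type tails, such as those of Gaussian mixtures. This last order is optimal, even for a known Gaussian distribution and $L^*=0$. The detector minimizes a linear statistic which estimates the number of errors of a region up to a common additive constant. We also give a dimension-free version, for heavy-tailed scale mixtures of log-concave vectors, Vapnik--Chervonenkis families of symmetric convex regions and at most $n^\beta$ outliers.
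\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent random vectors of $\R^d$, $d\ge2$, with an unknown common distribution $F$. We call them the regular observations. To these are added $K$ outliers, whose number and positions may depend on $X_1,\dots,X_n$ in any way. Only the unordered collection of the $N=n+K$ points is observed, and neither $n$ nor $K$ is known. An acceptance region $C\subset\R^d$ declares as outliers the points outside $C$. Its number of errors, and the best number achievable with a convex region, are
\begin{equation}\label{loss}
L(C)=\#\{i:X_i\notin C\}+\#\{\mbox{outliers in }C\},\qquad L^*=\min_{C\ \rm closed\ convex}L(C).
\end{equation}
Computing $L^*$ requires the labels. It is a lower bound for the errors of every rule which thresholds a norm, a Mahalanobis distance or a family of projections, however well that rule is tuned. We ask how close one can come to $L^*$ with no labels, no clean reference sample and no parametric model.

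\begin{rem}
We have $L^*=0$ exactly when all the outliers lie outside the convex hull of the regular observations. This is the multivariate form of the alternative of Bardet and Dimby (2017), where the outliers exceed all the other observations. No gap between the two groups is required here.
\end{rem}

The usual multivariate detectors rely on robust distances with Gaussian thresholds (Rousseeuw and van Zomeren, 1990), or on scores such as the Local Outlier Factor (Breunig {\it et al.}, 2000), whose threshold is left to the user. In one dimension, Bardet and Dimby (2017) observed that the logarithmic spacings of the largest observations behave in the same way, up to scale, for Weibull-type and for Pareto-type tails. They derived one detector for both classes. It looks for $o(\log n)$ outliers, and its performance under contamination was studied by simulation. Sequential tests built on trimmed Hill statistics were later calibrated by Bhattacharya {\it et al.} (2019) and Bhattacharya and Beirlant (2019), also in one dimension.

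Multivariate extreme value theory estimates the probability of a remote set by pulling that set back towards the data (de Haan and Sinha, 1999). It has provided extreme risk regions (Cai {\it et al.}, 2011) and anomaly scores (Goix {\it et al.}, 2017; Cl\'emen\c con {\it et al.}, 2023), with guarantees for an uncontaminated training sample. Sharp bounds on numbers of errors are available for univariate statistics with a given null distribution (Neuvial and Roquain, 2012; Butucea {\it et al.}, 2018). The Benjamini--Hochberg oracle can sometimes be imitated with an estimated univariate null (Roquain and Verzelen, 2022; Kim {\it et al.}, 2026). Finally, a good region can be learned if a second, clean sample is supplied (Blanchard {\it et al.}, 2010; du Plessis {\it et al.}, 2014). We know of no earlier comparison with $L^*$ that uses only one contaminated sample.

Our starting point is the identity behind learning with a clean sample. Write $N(S)$ for the number of observed points in $S$, and $R(C)$ for the number of regular observations outside $C$. Then
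\begin{equation}\label{identity}
L(C)=N(C)+2R(C)-n .
\end{equation}
So it is enough to estimate $R(C)$, and we do this from the points \emph{inside} $C$. Consider the shells $C\setminus e^{-jh}C$, $j=1,2,\dots$, for a suitable step $h$. Under both types of tail, their regular contents grow geometrically in $j$, at rates which may depend on the direction. Their outlier contents are all bounded by $L(C)$. A fixed linear combination of the shell counts, with very small coefficients, recovers $R(C)$ from the first part and almost annihilates the second. Thus the number of errors can be minimized without being observed.

This gives the bound $(1+\eps)L^*+W_n$ of Theorem \ref{main}, for the two tail classes defined below, when $K=O(n)$ and $L^*\le n^\beta$. The remainder has bounded mean for the heavy-tailed class, but not for the light-tailed one. Theorem \ref{lower} explains the difference: the vertices of the convex hull of the regular sample cannot be reliably told apart from outliers, and a Gaussian sample has about $(\log n)^{(d-1)/2}$ of them.

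Section \ref{first} introduces the tail classes and the estimator of the number of errors. Section \ref{detector} defines the detector and states the upper bounds, Section \ref{optimal} gives the lower bound, and Section \ref{proofs} contains the proofs.

\section{Tail classes and first probabilistic results}\label{first}

Let $X$ have distribution $F$, let $G(t)=\P(|X|>t)$, and let $B(x,t)$ denote the closed Euclidean ball. The radial derivative of a function $\phi$ is $\partial\phi(x)=\frac{d}{ds}\phi(e^sx)|_{s=0}$. We consider two classes, which play the roles of the classes $A_1'$ and $A_2$ of Bardet and Dimby.

\begin{itemize}
\item $F\in\A_1$ (\emph{Weibull-type tails}) if, outside some ball, $F$ has a density $e^{-V}$ with $V$ twice continuously differentiable along rays, and as $|x|\to\infty$,
\[
V(x)/g(x)\to1,\qquad \partial V(x)/g(x)\to p,\qquad \partial^2V(x)/g(x)^2\to0 .
\]
Here $p>0$, and $g$ is continuous, positive outside the origin, and satisfies $g(tx)=t^pg(x)$ for $t>0$.
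\item $F\in\A_2$ (\emph{regularly varying tails}) if $G>0$ and the law of $X/t$ given $|X|>t$ converges weakly, as $t\to\infty$, to that of $S\Theta$. Here $\P(S>s)=s^{-\alpha}$ for $s\ge1$, with $\alpha>0$. The unit vector $\Theta$ is independent of $S$, and its law $\sigma$ gives positive mass to every open hemisphere.
\end{itemize}

The class and the parameters $p,g,\alpha,\sigma$ are unknown. On any bounded set, $F$ is unrestricted.

\begin{example}
The class $\A_1$ contains all the densities proportional to $e^{-g}$, for instance that of independent centred Laplace coordinates. It contains every non-degenerate Gaussian distribution and every finite mixture of these. Indeed, if $e^{-V}=\sum_ke^{-V_k}$ with quadratic $V_k$, then $g$ is the minimum of their leading terms, $\partial V=2V+O(|x|)$ and $\partial^2V=O(|x|^2)$. The class $\A_2$ contains the multivariate Student distributions and the vectors of i.i.d.\ symmetric Pareto-type coordinates.
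\end{example}

From now on, fix $\eps\in(0,1]$ and $\beta\in(0,1)$, and put
\[
\kappa=\frac{1-\beta}2,\quad \eta=\frac\eps{18},\quad M=\lceil10^{4/\kappa}\rceil,\quad \theta=\lceil2\log(2/\eta)\rceil,\quad \ell=4\theta,\quad T=\theta M,\quad \xi=\frac{\eta}{8M^T}.
\]
Define the weights
\begin{equation}\label{weights}
c_j=(-1)^{j-\ell}\binom{j-1}{\ell-1}\binom TjM^{-j},\qquad j=\ell,\dots,T .
\end{equation}
Alternating weights with binomial smoothing are also used for extrapolation in the unseen species problem (Efron and Thisted, 1976). The property needed here is the following.

\begin{prop}\label{filter}
We have $\sum_j|c_j|\le\eta$, and $\big|\sum_jc_j(z^j-1)-1\big|\le\eta$ for all $z\in[8,M]$.
\end{prop}

For $h>0$ and a closed convex set $C$ containing the origin, define the observable quantity
\begin{equation}\label{Lhat}
\widehat L_h(C)=N(C)+2\sum_{j=\ell}^Tc_j\,N\big(C\setminus e^{-jh}C\big).
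\end{equation}
Let $m(C)=nF(C^c)$ be the mean of $R(C)$. The next statement is deterministic, and puts no restriction on the outliers.

\begin{prop}\label{risk}
Let $C_j=e^{-jh}C$ and $Z\ge0$. Assume that there is a finite positive measure $\pi$ on $[8,M]$ such that, for $j=0,\dots,T$,
\begin{equation}\label{conditions}
\Big|m(C_j)-\int z^j\,\pi(dz)\Big|\le\xi\, m(C)+1,\qquad |R(C_j)-m(C_j)|\le\xi\, m(C_j)+Z .
\end{equation}
Then
\[
\big|\widehat L_h(C)-n-L(C)\big|\le\frac\eps3L(C)+8(Z+1).
\]
Consequently, if every set of a family satisfies \eqref{conditions}, each with its own $\pi$, then any minimizer $\widehat C$ of $\widehat L_h$ over that family satisfies $L(\widehat C)\le(1+\eps)L(C)+24(Z+1)$ for every $C$ in the family.
\end{prop}

We now establish both conditions, uniformly over all large convex sets. Define a rate $\lambda_n$ and a family $\Cn$ as follows.
\begin{itemize}
\item If $F\in\A_1$, then $\lambda_n=\frac12p\kappa\log n$, and $\Cn$ consists of the closed convex sets containing $\{g\le\frac23\kappa\log n\}$.
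\item If $F\in\A_2$, then $\lambda_n=\alpha$, and $\Cn$ consists of the closed convex sets containing $B(0,\sqrt{\log\log n})$.
\end{itemize}

\begin{prop}\label{dilation}
Let $F\in\A_1\cup\A_2$ and $U,\delta>0$. For $n$ large enough, each $C\in\Cn$ admits a finite positive measure $\pi_C$ on $[1,4/\kappa]$ such that
\[
\Big|m\big(e^{-u/\lambda_n}C\big)-\int e^{au}\,\pi_C(da)\Big|\le\delta\,m(C)+1\qquad\mbox{for all }|u|\le U .
\]
\end{prop}

\begin{prop}\label{deviation}
Let $F\in\A_1\cup\A_2$. For $n$ large enough there is a random variable $Z_n\ge0$, a function of $X_1,\dots,X_n$, with $\E Z_n=O(\lambda_n^{(d-1)/2})$ and
\[
|R(C)-m(C)|\le\xi\,m(C)+Z_n\qquad\mbox{for all }C\in\Cn .
\]
\end{prop}

\section{A multivariate non-parametric outlier detector}\label{detector}

Two things remain to be chosen from the data: the step $h$, and a core $\widehat\Gamma$ that every candidate region must contain. The largest observations may all be outliers, so both are computed from the inside. Let
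\[
r=\log\log N,\qquad N_1=N(\{r<|x|\le2r\}),\qquad N_2=N(\{2r<|x|\le4r\}),
\]
\[
\widehat\alpha=\log_2\frac{N_1}{N_2},\qquad \widehat p=\log_2\frac{\log(N/N_2)}{\log(N/N_1)} .
\]
Call a point $y\in\R^d$ \emph{dense} if $N(B(y,1))\ge N^{1-\kappa}$.
\begin{itemize}
\item If $\widehat\alpha\le\log r$, take $h=(\log9)/\widehat\alpha$ and $\widehat\Gamma=B(0,r)$.
\item If $\widehat\alpha>\log r$, take $h=2(\log9)/(\widehat p\,\kappa\log N)$. Let $\widehat\Gamma$ be the set of $x$ such that every point $y$ of the segment $[0,x]$ with $|y|\ge r$ is dense.
\end{itemize}
The detector declares as outliers the observations outside
\begin{equation}\label{Chat}
\widehat C\in\arg\min\big\{\widehat L_h(C):\ C\mbox{ closed and convex},\ C\supset\widehat\Gamma\big\}.
\end{equation}
The minimum is attained because $\widehat L_h$ takes finitely many values, and any minimizer may be used. If $r$ or $h$ is undefined or not positive, we take $\widehat C=\R^d$. The procedure uses only the data, $\eps$ and $\beta$.

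\begin{theorem}\label{main}
Let $d\ge2$, $F\in\A_1\cup\A_2$ and $\gamma>0$. There are random variables $W_n$, functions of the regular observations only, such that
\begin{equation}\label{oracle}
L(\widehat C)\le(1+\eps)L^*+W_n
\end{equation}
simultaneously for all sets of outliers with $K\le\gamma n$ and $L^*\le n^\beta$, and
\[
\E W_n=O\big((\log n)^{(d-1)/2}\big)\ \mbox{ if }F\in\A_1,\qquad\quad \E W_n=O(1)\ \mbox{ if }F\in\A_2 .
\]
The implied constants depend on $F,\eps,\beta$ and $\gamma$.
\end{theorem}

Since $L^*\le K$, the theorem covers every contamination by at most $n^\beta$ points. It also covers every contamination by at most $\gamma n$ points outside the convex hull of the regular sample. For example, if $F\in\A_2$ and $99\%$ of the data are such outliers, the expected number of misclassified points stays bounded as $n\to\infty$.

\begin{rem}
Some restriction on $L^*$ is necessary. A sample from a mixture of two distant Gaussian distributions is a clean sample for one member of $\A_1$. It is also a Gaussian sample with a fixed proportion of outliers, which a half-space separates with a very small proportion of errors. No detector can satisfy \eqref{oracle} for both descriptions.
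\end{rem}

For smaller families of regions, the same criterion works uniformly in the dimension. Let $\mathcal F$ be a family of closed convex sets, symmetric about the origin and with non-empty interior. We assume that $\mathcal F$ is stable under dilations, contains $\R^d$, satisfies the usual measurability conditions and has Vapnik--Chervonenkis (VC) dimension at most $D$, where $D\ge1$. Centred boxes have $D=O(d)$ and centred ellipsoids have $D=O(d^2)$.

Let $Y_j$ be the $j$-th largest norm among the observations, and let $k=\lceil N^{1-\kappa}\rceil$. We now take $h=\log(Y_k/Y_{9k})$, which is a sum of the log-ratios used by Bardet and Dimby. Let $\widehat C_{\mathcal F}$ minimize $\widehat L_h$ among the sets of $\mathcal F$ which leave out at most $2N^\beta$ observations. If $h$ is undefined or zero, take $\widehat C_{\mathcal F}=\R^d$.

\begin{theorem}\label{highdim}
Let $X=\varrho\,\zeta$, where $\varrho>0$ has a regularly varying tail of index $-\alpha<0$, and $\zeta$ is an independent vector with a log-concave density on $\R^d$. For every $n\ge2$ there is a random variable $W_n$, a function of the regular observations, such that simultaneously for all sets of at most $n^\beta$ outliers,
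\[
L(\widehat C_{\mathcal F})\le(1+\eps)\min_{C\in\mathcal F}L(C)+W_n,\qquad \E W_n\le c\,D\log n .
\]
The constant $c$ depends only on $\eps$, $\beta$ and the law of $\varrho$, and not on $d$, $\mathcal F$ or the law of $\zeta$.
\end{theorem}

This applies to centred Student distributions with a fixed number of degrees of freedom and any non-singular scatter matrix, even when $d$ exceeds $n$.

\begin{rem}
These results describe what is statistically possible. The constants in the proofs are very large, and we make no claim about the cost of the minimization or about performance at moderate sample sizes.
\end{rem}

\section{A lower bound for all detectors}\label{optimal}

In this section a detector is any measurable rule which selects a subset of the unordered data. It may be randomized and may use $F$, but it is not told $n$. Let $v_n$ be the expected number of vertices of the convex hull of $X_1,\dots,X_n$. Let $\mathcal E_n(J)$ be the supremum of the expected number of errors of the detector, over all random ways of adding at most $J$ outliers outside this hull. All these contaminations have $L^*=0$.

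\begin{theorem}\label{lower}
Let $F$ be any distribution on $\R^d$ without atoms, and let $n\ge2$ and $J\ge1$ be integers. If $v_{n+2}\ge v_{n+1}$, then every detector satisfies
\[
\mathcal E_n(J)+\mathcal E_{n+1}(J)\ \ge\ \frac{v_{n+1}}e-\frac{4\,v_{\lfloor n/2\rfloor+1}^2}{J}.
\]
\end{theorem}

For a non-degenerate Gaussian distribution, $v_n/(\log n)^{(d-1)/2}$ has a positive finite limit (Affentranger and Schneider, 1992; Baryshnikov and Vitale, 1994). In particular $v_{n+2}\ge v_{n+1}$ for infinitely many $n$. Taking $J=\lfloor\sqrt n\rfloor$ gives the following.

\begin{corollary}
Let $F$ be a known non-degenerate Gaussian distribution on $\R^d$, $d\ge2$. Every detector satisfies
\[
\limsup_{n\to\infty}\ \frac{\mathcal E_n(\lfloor\sqrt n\rfloor)}{(\log n)^{(d-1)/2}}>0 .
\]
Hence the order of the remainder in Theorem \ref{main} cannot be improved on the class $\A_1$, whatever factor is allowed in front of $L^*$.
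\end{corollary}

\section{Proofs}\label{proofs}

Let $\nu(S)$ be the number of regular observations in $S$, and let $\mu=nF$. The letters $c,c',c''$ denote positive constants which may change from line to line. We use three classical facts.

First, Bernstein's inequality gives, for a fixed Borel set $S$, $0<\delta\le1$ and $x>0$,
\begin{equation}\label{bernstein}
\P\big(|\nu(S)-\mu(S)|>\delta\mu(S)+x\big)\le2\exp\big(-\delta(\delta\mu(S)+x)/3\big).
\end{equation}
Second, consider a family of sets with VC dimension at most $D$. With probability at least $1-8(2n+1)^De^{-x}$, all its members satisfy $|\nu(S)-\mu(S)|\le2\sqrt{x\max(\nu(S),\mu(S))}$ (see Boucheron {\it et al.}, 2005, Theorem 5.1), and therefore
\begin{equation}\label{vc}
|\nu(S)-\mu(S)|\le2\sqrt{x\mu(S)}+4x .
\end{equation}
Third, let $d\ge2$ and $0<\delta\le1$. Any family of non-empty compact convex subsets of the unit ball contains a $\delta$-net for the Hausdorff distance with at most $\exp(c\,\delta^{-(d-1)/2})$ elements, where $c$ depends only on $d$ (Bronshtein, 1976).

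\begin{proof}[Proof of Proposition \ref{filter}]
Since $\binom{j-1}{\ell-1}\le\binom j\ell$,
\[
\sum_j|c_j|\le\binom T\ell M^{-\ell}\Big(1+\frac1M\Big)^{T-\ell}\le\frac{\theta^\ell}{\ell!}\,e^\theta\le\Big(\frac{e^5}{4^4}\Big)^\theta\le e^{-\theta/2}\le\frac\eta2 .
\]
Let $Q(z)=\sum_jc_jz^j$ and $z\in[8,M]$. By the inclusion--exclusion formula, $Q(z)$ is the probability that a binomial variable with parameters $T$ and $z/M$ is at least $\ell$. The mean of this variable is $\theta z\ge2\ell$, so Chernoff's bound gives $0\le1-Q(z)\le e^{-\theta z/8}\le\eta/2$. As $|Q(1)|\le\eta/2$, we obtain $|Q(z)-Q(1)-1|\le\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{risk}]
Write $R_j=R(C_j)$ and $m_j=m(C_j)$, and let $|\pi|$ be the total mass of $\pi$. From \eqref{conditions},
\[
|\pi|\le2(m_0+1),\qquad m_j\le3M^T(m_0+1),\qquad m_0\le2(R_0+Z).
\]
Hence, for $0\le j\le T$,
\[
\Big|R_j-\int z^j\pi(dz)\Big|\le4\xi M^T(m_0+1)+Z+1\le\eta R_0+2(Z+1)=:\Delta .
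\]
Proposition \ref{filter} now gives
\[
\Big|\sum_jc_j(R_j-R_0)-R_0\Big|\le2\eta\Delta+\eta|\pi|+\Delta\le\eta R_0+(1+3\eta)\Delta\le3\eta R_0+4(Z+1).
\]
We have $N(C\setminus C_j)=R_j-R_0+O_j$, where $O_j$ is the number of outliers in the shell. Since $0\le O_j\le L(C)-R_0$, we get $|\sum_jc_jO_j|\le\eta(L(C)-R_0)$. Thus the sum in \eqref{Lhat} differs from $R(C)$ by at most $3\eta L(C)+4(Z+1)$. The first claim follows from \eqref{identity} and $6\eta=\eps/3$.

For the second claim, $\widehat L_h(\widehat C)\le\widehat L_h(C)$ gives
\[
(1-\eps/3)L(\widehat C)\le(1+\eps/3)L(C)+16(Z+1),
\]
and $(1+\eps/3)/(1-\eps/3)\le1+\eps$ for $\eps\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{dilation}]
The case $C=\R^d$ is trivial, so we exclude it.

\emph{Case $F\in\A_1$.} We first record three estimates. For every $s>0$ the function $e^{-sg}$ is integrable, and $V\ge(1-s)g$ far from the origin. Hence
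\begin{equation}\label{W1}
F\{g>t\}\le e^{-(1-o(1))t}\qquad(t\to\infty).
\end{equation}
By continuity and homogeneity of $g$, we have $V(x)/g(y)\to1$ as $|y|\to\infty$, uniformly for $x\in B(y,1)$. So if $S$ is the ball $B(y,1)$ or any half of it,
\begin{equation}\label{W2}
F(S)=e^{-(1+o(1))g(y)}\qquad(|y|\to\infty).
\end{equation}
With $g_0=\min_{|\omega|=1}g(\omega)$, these two estimates imply
\begin{equation}\label{W3}
-\log G(t)\sim g_0t^p\qquad(t\to\infty).
\end{equation}

Next we study a single ray. For large $|x|$, put
\[
\psi(x)=|x|^de^{-V(x)},\qquad \lambda(x)=-\partial\log\psi(x)=\partial V(x)-d,\qquad q(x)=\int_0^\infty\psi(e^sx)\,ds .
\]
As $|x|\to\infty$, we have $\lambda(x)\sim pg(x)$ and $\partial(1/\lambda)=-\partial^2V/\lambda^2\to0$. Therefore $-\partial(\psi/\lambda)=(1+o(1))\psi$. Integrating to infinity along the ray gives $q\sim\psi/\lambda$, that is, $-\partial\log q\sim\lambda$. The relation $\partial(1/\lambda)\to0$ also gives $\lambda(e^{v/\lambda(x)}x)\sim\lambda(x)$ uniformly for bounded $v$. Consequently
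\begin{equation}\label{ray}
q\big(e^{-v/\lambda(x)}x\big)=(e^v+o(1))\,q(x)\qquad(|x|\to\infty),
\end{equation}
uniformly for bounded $v$.

Let $C\in\Cn$. For a unit vector $\omega$, let $x_\omega$ be the point where the ray of direction $\omega$ leaves $C$, if it does. Then $g(x_\omega)\ge\frac23\kappa\log n$. Let $I$ be the set of directions for which $x_\omega$ exists and $g(x_\omega)\le\frac32\log n$.

Since $\lambda_n\to\infty$, for large $n$ the part of $(e^{-u/\lambda_n}C)^c$ with directions outside $I$ is contained in $\{g>\frac54\log n\}$. By \eqref{W1}, its $\mu$-measure is at most $1$. In polar coordinates, the other part has $\mu$-measure
\[
n\int_Iq\big(e^{-u/\lambda_n}x_\omega\big)\,d\omega .
\]
For large $n$ and $\omega\in I$, the ratio $a(\omega)=\lambda(x_\omega)/\lambda_n$ lies in $[1,4/\kappa]$. Let $\pi_C$ be the image under $a$ of the measure $nq(x_\omega)\,d\omega$ on $I$. Its mass is at most $m(C)$. Applying \eqref{ray} with $v=a(\omega)u$ proves the claim, uniformly in $C$.

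\emph{Case $F\in\A_2$.} Let $\phi$ be continuous and positively homogeneous of degree one, with $0\le\phi(x)\le|x|$. The definition of $\A_2$ gives
\begin{equation}\label{RV1}
\P(\phi(X)>t)/G(t)\longrightarrow\int\phi^\alpha\,d\sigma\qquad(t\to\infty).
\end{equation}
This convergence is uniform over the $1$-Lipschitz functions $\phi$. Indeed, their restrictions to the sphere form a compact family for the uniform norm. They can thus be enclosed in finitely many arbitrarily narrow brackets, and both sides of \eqref{RV1} are monotone in $\phi$. Moreover, the condition on $\sigma$ and compactness give
\[
b_0:=\min_{|w|=1}\int\langle w,\omega\rangle_+^\alpha\,\sigma(d\omega)>0 .
\]

Let $r(C)$ be the radius of the largest ball centred at the origin and contained in $C$. It tends to infinity uniformly on $\Cn$. We can write $C=\{\phi\le r(C)\}$, where $\phi\ge0$ is sublinear and has maximum $1$ on the unit sphere. Such a $\phi$ is $1$-Lipschitz and dominates $\langle w,\cdot\rangle_+$ for some unit vector $w$. Hence, uniformly on $\Cn$,
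\begin{equation}\label{RV2}
m(C)\sim nG(r(C))\int\phi^\alpha d\sigma\ \ge\ b_0\,nG(r(C)).
\end{equation}
The same equivalence holds for $e^{-u/\alpha}C$ with the same $\phi$, and $G$ is regularly varying of index $-\alpha$. Thus $m(e^{-u/\alpha}C)=(e^u+o(1))m(C)$, uniformly in $C\in\Cn$ and $|u|\le U$. We take for $\pi_C$ the point mass of weight $m(C)$ at $a=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{deviation}]
Put $\delta=\xi/4$ and keep the notation $r(C)$. Let $i_n$ be the smallest integer such that $nG(2^{i_n})\le1$. If $r(C)\ge2^{i_n}$, then
\[
|R(C)-m(C)|\le Z':=1+\nu(\{|x|>2^{i_n}\}),\qquad \E Z'\le2 .
\]
For $i<i_n$, let $\mathcal C_{n,i}$ be the family of sets $C\in\Cn$ with $2^i\le r(C)<2^{i+1}$. There are constants $\Lambda\ge4$, $c$ and $c'$ such that, for large $n$ and all $C\in\mathcal C_{n,i}$,
\begin{equation}\label{scales}
nG(\Lambda2^{i-1})\le\delta\,m(C)+1,\qquad m(C)\ge c\,(i_n-i)-c' .
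\end{equation}
Indeed, if $F\in\A_1$, then $r(C)$ is at least a constant times $(\log n)^{1/p}$, while $2^{i_n}=O((\log n)^{1/p})$ by \eqref{W3}. So $i_n-i$ is bounded and \eqref{scales} is immediate. If $F\in\A_2$, then \eqref{RV2} gives $m(C)\ge c\,nG(2^i)$. In this case \eqref{scales} follows from $nG(2^{i_n-1})>1$ and from $G(2t)\le2^{-\alpha/2}G(t)$ for large $t$.

Let $s=u/\lambda_n$, where $u>0$ is a small constant. Apply Proposition \ref{dilation} with tolerance $\delta/4$, and note that $\pi_C$ has mass at most $2m(C)+1$. If $u$ is small enough, then for large $n$ we have $e^{2s}\le2$ and
\begin{equation}\label{shell}
\mu\big(e^{2s}C\setminus e^{-2s}C\big)\le\delta\,m(C)+3\qquad\mbox{for all }C\in\Cn .
\end{equation}

Fix $i<i_n$ and let $B=B(0,\Lambda2^i)$. By Bronshtein's bound, the family $\{C\cap B:C\in\mathcal C_{n,i}\}$ contains an $s2^i$-net with at most $\exp(c''\lambda_n^{(d-1)/2})$ elements. Let $P$ be an element of this net within distance $s2^i$ of $C\cap B$. Both sets are convex and contain $B(0,2^i)$, so
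\[
e^{-s}P\subset C\cap B\subset e^sP .
\]
Define $S_P^-=B\setminus e^sP$ and $S_P^+=(e^{-s}P)^c$. Then
\[
S_P^-\subset C^c\subset S_P^+,\qquad S_P^+\setminus S_P^-\subset\big(e^{2s}C\setminus e^{-2s}C\big)\cup\{|x|>\Lambda2^{i-1}\}.
\]
By \eqref{scales} and \eqref{shell},
\begin{equation}\label{bracket}
(1-2\delta)m(C)-4\le\mu(S_P^-)\le\mu(S_P^+)\le(1+2\delta)m(C)+4 .
\end{equation}

Let $Z''$ be the maximum of $(|\nu(S)-\mu(S)|-\delta\mu(S))_+$ over the finitely many sets $S=S_P^\pm$ obtained from all $i<i_n$. By \eqref{scales} and \eqref{bracket}, a set obtained from $i$ has $\mu(S)\ge c(i_n-i)-c'$. A union bound and \eqref{bernstein} give
\[
\P(Z''>x)\le c'\exp\big(c''\lambda_n^{(d-1)/2}-\delta x/3\big)\sum_{i<i_n}e^{-c(i_n-i)} .
\]
The sum is bounded, so $\E Z''=O(\lambda_n^{(d-1)/2})$. Finally, $\nu(S_P^-)\le R(C)\le\nu(S_P^+)$ and \eqref{bracket} yield $|R(C)-m(C)|\le4\delta\,m(C)+5+Z''$. We take $Z_n=Z'+Z''+5$.
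\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Balls, annuli and half-spaces form a VC family. By \eqref{vc}, there is an event $\Omega_n$ of probability at least $1-1/n$ on which all these sets satisfy
\[
|\nu(S)-\mu(S)|\le c\big(\sqrt{\mu(S)\log n}+\log n\big).
\]
We work on $\Omega_n$, with $n$ larger than a deterministic constant. All the estimates below are uniform over the permitted sets of outliers. Note that $n\le N\le(1+\gamma)n$ and $\beta=1-2\kappa$. Let $C^*$ attain the minimum in \eqref{loss}. It leaves out at most $n^{1-2\kappa}$ regular observations and contains at most $n^{1-2\kappa}$ outliers.

\emph{Step 1: the set $C^*$ is large.} If $y\notin C^*$, then $C^*$ is disjoint from a half-space $\{x:\langle w,x-y\rangle\ge0\}$ with $|w|=1$.

Let $F\in\A_2$ and $|y|\le4r$. By the uniform form of \eqref{RV1}, this half-space has probability at least $b_0G(4r)/2=n^{-o(1)}$. It then contains more than $n^{1-2\kappa}$ regular observations, which is impossible. So $B(0,4r)\subset C^*$.

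Let $F\in\A_1$ and $g(y)=\frac74\kappa\log n$. By \eqref{W2}, the half-space has $\mu$-measure at least $n^{1-7\kappa/4-o(1)}$, which is impossible for the same reason. Thus $C^*$ contains this level surface of $g$, and by convexity
\begin{equation}\label{Cstar}
B(0,4r)\subset\{g\le\tfrac74\kappa\log n\}\subset C^* .
\end{equation}

\emph{Step 2: the step $h$.} In both classes, the two annuli defining $N_1$ and $N_2$ have probability $n^{-o(1)}$. By Step 1 they contain at most $n^\beta$ outliers. Hence
\[
N_1\sim n\big(G(r)-G(2r)\big),\qquad N_2\sim n\big(G(2r)-G(4r)\big).
\]
If $F\in\A_2$, then $\widehat\alpha\to\alpha$ and the first branch of the detector is used. If $F\in\A_1$, then \eqref{W3} gives $\log(N/N_1)\sim g_0r^p$ and $\log(N/N_2)\sim g_0(2r)^p$. So $\widehat p\to p$ and $\widehat\alpha$ is of order $r^p$, and the second branch is used. In both cases $h\lambda_n\to\log9$, and therefore
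\begin{equation}\label{step}
8\le e^{h\lambda_n}\le10 .
\end{equation}

\emph{Step 3: the core.} We claim that $\widehat\Gamma\subset C^*$, and that $e^{-jh}C\in\Cn$ for every candidate $C$ in \eqref{Chat} and every $0\le j\le T$. If $F\in\A_2$, this follows from Step 1, since $h$ is bounded and $r\ge\log\log n$.

Let $F\in\A_1$. If $|y|\ge r$ and $g(y)\le\frac34\kappa\log n$, then \eqref{W2} gives $\mu(B(y,1))\ge n^{1-3\kappa/4-o(1)}$, so $y$ is dense. If $g(y)=\frac32\kappa\log n$, then $B(y,1)\subset C^*$ by \eqref{Cstar}. Hence
\[
N(B(y,1))\le n^{1-3\kappa/2+o(1)}+n^{1-2\kappa}<N^{1-\kappa},
\]
and $y$ is not dense. It follows that
\[
\{g\le\tfrac34\kappa\log n\}\subset\widehat\Gamma\subset\{g\le\tfrac32\kappa\log n\}\subset C^* .
\]
Since $h\to0$, we have $\frac34e^{-pTh}\ge\frac23$, and the claim is proved.

\emph{Step 4: conclusion.} Let $C$ be a candidate. Apply Proposition \ref{dilation} with $U=T\log10$, $\delta=\xi$ and $u=jh\lambda_n$. By \eqref{step}, the image of $\pi_C$ under $a\mapsto e^{ah\lambda_n}$ is carried by $[8,M]$, and it satisfies the first condition in \eqref{conditions}. By Step 3 and Proposition \ref{deviation}, the second condition holds with $Z=Z_n$. Both propositions are uniform, so the dependence of $h$ on the data is harmless.

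As $C^*$ is a candidate, Proposition \ref{risk} gives $L(\widehat C)\le(1+\eps)L^*+24(Z_n+1)$. Outside $\Omega_n$ we use $L(\widehat C)\le N$. The theorem therefore holds with
\[
W_n=24(Z_n+1)+(1+\gamma)\,n\,{\bf 1}_{\Omega_n^c}
\]
for large $n$, and with $W_n=(1+\gamma)n$ for the finitely many other values of $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{highdim}]
All constants and limits in this proof are uniform in $d$, $\mathcal F$ and the law of $\zeta$. We may assume that $n$ is large, since $W_n=2n$ always works.

We begin with a uniform version of the lemma of Breiman (1965). A symmetric closed convex set $C\ne\R^d$ with non-empty interior can be written $\{\phi\le t\}$, where $\phi$ is a seminorm and $\E\phi(\zeta)=1$. By the lemma of Borell (1974), $(\E\phi(\zeta)^j)^{1/j}\le cj$ for all $j\ge1$, with a universal constant. The Paley--Zygmund inequality then gives $\P(\phi(\zeta)>1/2)\ge c'$. Hence $\E\phi(\zeta)^\alpha$ is bounded away from zero, and $F(C^c)\ge c'\P(\varrho>2t)$. In particular, $F(C^c)\to0$ forces $t\to\infty$.

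As $t\to\infty$, the ratio $\P(x\varrho>t)/\P(\varrho>t)$ tends to $x^\alpha$ uniformly for bounded $x\ge0$. By Potter's bounds (Bingham {\it et al.}, 1987), it is at most $c(1+x^{\alpha+1})$ for all $x\ge0$ and large $t$. With the moment bounds above, this gives $F(C^c)\sim\P(\varrho>t)\,\E\phi(\zeta)^\alpha$. Therefore
\begin{equation}\label{breiman}
m(e^{-u/\alpha}C)=(e^u+o(1))\,m(C)\qquad\mbox{as }F(C^c)\to0,
\end{equation}
uniformly in $C$ and in bounded $u$.

Choose $t_n$ with $G(t_n)=n^{-\kappa}$, and apply \eqref{breiman} to $B(0,t_n)$ with the four values $u=\pm0.05$ and $u=\log9\pm0.05$. We have $k\sim n^{1-\kappa}$ and $K=o(k)$. By \eqref{bernstein}, on an event $\Omega_n$ of probability at least $1-1/n$ which depends only on the regular sample, the number of observed norms above $t_ne^{-u/\alpha}$ is $(e^u+o(1))k$ for these four values. On this event $|\alpha h-\log9|\le0.1$, so $e^{\alpha h}\in[8,10]$.

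Let $Z=\sup_{C\in\mathcal F}(|R(C)-m(C)|-\xi m(C))_+$. The right side of \eqref{vc} is at most $\xi\mu(S)+5x/\xi$, so $\E Z\le cD\log n$. On $\Omega_n\cap\{Z\le n^\beta\}$, every candidate $C$ has $m(C)\le2(R(C)+Z)=O(n^\beta)$. By \eqref{breiman} and the stability of $\mathcal F$ under dilations, it satisfies \eqref{conditions}, with $\pi$ the point mass of weight $m(C)$ at $e^{\alpha h}$.

A best set in $\mathcal F$ makes at most $L(\R^d)=K$ errors. It thus leaves out at most $2K$ observations and is a candidate. So Proposition \ref{risk} gives the stated inequality on this event, with remainder $24(Z+1)$. In all cases $L(\widehat C_{\mathcal F})\le K+2N^\beta\le5n^\beta$. We can therefore take $W_n=24(Z+1)+5n^\beta{\bf 1}_{\Omega_n^c}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $H$ be the convex hull of $X_1,\dots,X_n$, and let $H_x$ be the convex hull of $H\cup\{x\}$. Put $u_n=\E F(H^c)$ and $\mu'=(n+1)F$. By exchangeability, $v_{n+1}=(n+1)u_n$ (Efron, 1965).

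Let $\Pi$ be an independent Poisson process with intensity $\mu'$. We use the same contamination for the sample sizes $n$ and $n+1$. The outliers are the points of $\Pi$ outside the hull of the regular sample if there are at most $J$ of them, and there is no outlier otherwise. For $x\notin H$, let $\varphi_x$ be the probability that the detector selects $x$ when it is given the data set
\[
\{X_1,\dots,X_n\}\cup\{x\}\cup(\Pi\setminus H).
\]
Let $A$ be the event that $\Pi\setminus H$ has at most $J-1$ points, and $A_x$ the event that $\Pi$ has no point in $H_x\setminus H$.

With $n$ regular observations, we count only the missed outliers. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) gives
\[
\mathcal E_n(J)\ge\E\int_{H^c}{\bf 1}_A\,(1-\varphi_x)\,\mu'(dx).
\]
With $n+1$ regular observations, we count only the false alarms. Their expected number is $n+1$ times the probability that $X_{n+1}$ is selected. If $X_{n+1}=x\notin H$ and $A\cap A_x$ occurs, the data set is the one displayed above. Hence
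\[
\mathcal E_{n+1}(J)\ge\E\int_{H^c}{\bf 1}_{A\cap A_x}\,\varphi_x\,\mu'(dx).
\]
Given the regular sample, $A_x$ has probability $e^{-\mu'(H_x\setminus H)}$, and $A^c$ has probability at most $\mu'(H^c)/J$. Adding the two bounds, we obtain
\begin{equation}\label{sum}
\mathcal E_n(J)+\mathcal E_{n+1}(J)\ge\E\int_{H^c}e^{-\mu'(H_x\setminus H)}\,\mu'(dx)-\frac{\E[\mu'(H^c)^2]}J .
\end{equation}

For the first term, note that $\E\mu'(H^c)=v_{n+1}$ and
\[
\E\int_{H^c}\mu'(H_x\setminus H)\,\mu'(dx)=(n+1)^2(u_n-u_{n+1})\le\frac{(n+1)^2u_n}{n+2}\le v_{n+1}.
\]
Here we used the hypothesis, in the form $(n+2)u_{n+1}\ge(n+1)u_n$. By Jensen's inequality, the first term in \eqref{sum} is at least $v_{n+1}/e$.

For the second term, $H$ contains the hulls of two independent subsamples of size $\lfloor n/2\rfloor$. So $\E[F(H^c)^2]\le u_{\lfloor n/2\rfloor}^2$. Since $n+1\le2(\lfloor n/2\rfloor+1)$, this gives $\E[\mu'(H^c)^2]\le4v_{\lfloor n/2\rfloor+1}^2$, which completes the proof.
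\end{proof}

\end{document}
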